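# A Short Proof of the Convergence Rate of Coefficient Regularized Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the learning rate $O(m^{-1/6}(1+\log\frac2\delta))$ stated by Sheng, Ye and Yu for $l_2$ coefficient regularization with a symmetric, possibly indefinite, kernel. The estimator is the real part of a kernel ridge estimator with an imaginary ridge parameter. Its error is therefore controlled, through one identity, by a single sample average. The proof gives explicit constants and replaces the confidence factor by its square root.

**Keywords:** Coefficient regularization, indefinite kernels, sample dependent hypothesis spaces, imaginary shift, convergence rates

## 1 Introduction

This paper gives an elementary proof of the main theorem of Sheng, Ye and Yu [1] and of its consequence for classification.

We first fix the setting. Let $X$ be a compact metric space and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and $|\rho|_2:=\int_Z y^2\,d\rho<\infty$. The task is to estimate the regression function $f_\rho(x)=\int y\,d\rho(y|x)$ from independent samples $z=\{(x_j,y_j)\}_{j=1}^m$ with law $\rho$. We write $\|\cdot\|$ for the norm of $L_2(\rho_X)$.

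A *general symmetric kernel* is a continuous function $K:X\times X\to\mathbb R$ with $K(x,t)=K(t,x)$. It need not be positive semi-definite. Put $k=\sup|K|$ and $f_\alpha=\sum_{j=1}^m\alpha_jK(\cdot,x_j)$. For $\lambda>0$ the coefficient regularized scheme is

$$
\alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m\big(y_j-f_\alpha(x_j)\big)^2+\lambda m\sum_{j=1}^m\alpha_j^2\Big\}.\tag{1}
$$

As in [1], we assume that

$$
f_\rho=L_K\varphi:=\int_XK(\cdot,t)\varphi(t)\,d\rho_X(t)\quad\text{for some }\varphi\in L_2(\rho_X).\tag{2}
$$

Theorem 1.1 of [1] asserts that, with confidence $1-\delta$,

$$
\|f_{\alpha_z}-f_\rho\|=O\Big(m^{-1/6}\Big(1+\log\frac2\delta\Big)\Big).\tag{3}
$$

The parameter used there is $\lambda=m^{-1/3}$. The usual bound $|y|\le M$ appears in the introduction of [1] but is not repeated in the theorem, so we treat unbounded outputs as well.

The argument in [1] combines a stability lemma stated without proof, a quoted estimate for a sample dependent $K$-functional, and Chebyshev's inequality. The last is applied to a supremum over a class of functions [1, (17)–(19)], a step that needs further justification. The resulting estimates depend on $\delta$ through $\delta^{-1/2}$ rather than a logarithm.

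The closest other work is that of Sun and Wu [2]. They analyze the scheme for continuous kernels through a closed formula for the estimator, empirical integral operators and an auxiliary reproducing kernel Hilbert space. Cai [3] treats non-identical unbounded sampling by related methods. The finer analyses of Wu [4] and of Guo and Shi [5] use an extra condition on the kernel which forces $L_K$ to be of trace class, see [6, Assumption 2]. No such condition is available here.

Our proof joins two known ideas. The first is the classical regularization of a self-adjoint equation by an imaginary shift, see Ramm [7]. Kuo and Cohen [8] use such a shift in linear regression and interpret the real part as a Tikhonov estimator. The second is the device of Smale and Zhou [9] for positive semi-definite kernels, which expresses the sample error through the residuals of the regularized population solution. The shift makes this device work for (1) without any positivity. We have not seen this combination elsewhere.

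For $M\ge0$ put

$$
C(M)=\|\varphi\|+2k(1+2k)\big(M+k\|\varphi\|\big).
$$

**Theorem 1.1.** Let $K$ be a general symmetric kernel and let (2) hold. Let $m\ge1$, $\lambda=m^{-1/3}$ and $0<\delta<1$.

(i) If $|y|\le M$ almost surely, then with confidence $1-\delta$,

$$
\|f_{\alpha_z}-f_\rho\|\le3\,C(M)\,m^{-1/6}\sqrt{1+\log\frac2\delta}.
$$

In particular, (3) holds with a constant independent of $m$ and $\delta$.

(ii) If only $|\rho|_2<\infty$, then with confidence $1-\delta$,

$$
\|f_{\alpha_z}-f_\rho\|\le C\big(\sqrt{|\rho|_2}\big)\,m^{-1/6}\sqrt{2/\delta}.
$$

In particular, (3) holds for each fixed $\delta$.

Remark 2.2 shows that no bound logarithmic in $1/\delta$ can hold for all $\delta$ under the hypothesis of (ii).

## 2 Proof of main result

We begin with an error decomposition that holds for every sample. Put $\tau=\sqrt\lambda$, let $i$ be the imaginary unit, and allow functions and vectors to be complex. For $v\in\mathbb C^m$ define

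$$
|v|_m^2=\frac1m\sum_{j=1}^m|v_j|^2,\qquad Sv=\frac1m\sum_{j=1}^mv_jK(\cdot,x_j),\qquad G=\frac1m\big(K(x_l,x_j)\big)_{l,j=1}^m.
$$

A function used in place of a vector stands for its values on the sample. The function $Sv$ has sample values $Gv$, and $\|Sv\|\le k|v|_m$ by the Cauchy–Schwarz inequality.

A bounded self-adjoint operator $T$ satisfies $\|(T\pm i\tau)v\|^2=\|Tv\|^2+\tau^2\|v\|^2$. Hence $T+i\tau$ is invertible, and in operator norm

$$
\|(T+i\tau)^{-1}\|\le1/\tau,\qquad\|(T+i\tau)^{-1}T\|\le1.\tag{4}
$$

Since $K$ is symmetric, this applies to both $G$ and $L_K$.

In the variable $a=m\alpha$ we have $f_\alpha=Sa$, and (1) minimizes $|y-Ga|_m^2+\tau^2|a|_m^2$. The minimizer is $(G^2+\tau^2)^{-1}Gy$. This is the real part of $(G+i\tau)^{-1}y=(G^2+\tau^2)^{-1}(G-i\tau)y$, so

$$
f_{\alpha_z}=\operatorname{Re}\,S(G+i\tau)^{-1}y.\tag{5}
$$

Now apply the same shift to $L_K$. Let $g=(L_K+i\tau)^{-1}f_\rho$ and $h=L_Kg$, so that $f_\rho-h=i\tau g$ in $L_2(\rho_X)$. By (2) and (4), $\|g\|\le\|\varphi\|$. Therefore

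$$
\|f_\rho-h\|\le\tau\|\varphi\|,\qquad\sup_X|h|\le k\|\varphi\|.\tag{6}
$$

Define

$$
w_j=\frac{y_j-h(x_j)}{i\tau},\qquad r=Sw-h.
$$

On the sample, $Gw=h+r$ and $i\tau w=y-h$. Adding these gives $(G+i\tau)w=y+r$. Applying $S(G+i\tau)^{-1}$, we obtain the identity

$$
S(G+i\tau)^{-1}y=h+r-S(G+i\tau)^{-1}r.\tag{7}
$$

Subtract $f_\rho$ and take real parts. Then (4), (5) and (6) give the error decomposition

$$
\|f_{\alpha_z}-f_\rho\|\le\tau\|\varphi\|+\|r\|+\frac k\tau\,|r|_m.\tag{8}
$$

To bound $r$ we use the classical Marcinkiewicz–Zygmund inequality, whose standard proof we include. For a random variable $\xi$, write $\|\xi\|_{L^p}=(E|\xi|^p)^{1/p}$.

**Lemma 2.1.** Let $p\ge2$ be even, and let $\xi_1,\dots,\xi_n$ be independent complex random variables with $\|\xi_j\|_{L^p}\le B$. Then

$$
\Big\|\sum_{j=1}^n(\xi_j-E\xi_j)\Big\|_{L^p}\le2B\sqrt{pn}.
$$

*Proof.* Let $\eta_j=\xi_j-\xi_j'$, where $(\xi'_j)$ is an independent copy of $(\xi_j)$. By Jensen's inequality, the $p$-th power of the left side is at most

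$$
E\Big|\sum_j\eta_j\Big|^p=\sum_{j_1,\dots,j_p}E\big(\eta_{j_1}\overline{\eta_{j_2}}\cdots\eta_{j_{p-1}}\overline{\eta_{j_p}}\big).
$$

The $\eta_j$ are independent and symmetric, so a term vanishes unless its indices can be matched in equal pairs. There are at most $p^{p/2}$ pairings of the $p$ positions, and $n^{p/2}$ ways to give each pair an index. By Hölder's inequality, each term has modulus at most $(2B)^p$. □

**Proof of Theorem 1.1.** Let $p\ge2$ be even with $M_p:=\|y_1\|_{L^p}<\infty$, and put $B=k(M_p+k\|\varphi\|)/\tau$. By (6), $k\|w_j\|_{L^p}\le B$. Consider

$$
r(t)=\frac1m\sum_{j=1}^m\big(w_jK(t,x_j)-h(t)\big).
$$

The function $h$ does not depend on the sample. Thus, for fixed $t\in X$, the variables $w_jK(t,x_j)$ are independent, with $L^p$ norm at most $B$. Since

$$
E(w_j\mid x_j)=\frac{f_\rho(x_j)-h(x_j)}{i\tau}=g(x_j),
$$

their mean is $L_Kg(t)=h(t)$. In particular $|h(t)|\le B$, and Lemma 2.1 gives

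$$
\|r(t)\|_{L^p}\le2B\sqrt{p/m}.\tag{9}
$$

At a sample point $t=x_l$, the $l$-th summand has $L^p$ norm at most $2B$. Lemma 2.1 applies to the other summands conditionally on $x_l$. Hence

$$
\|r(x_l)\|_{L^p}\le\frac{2B+2B\sqrt{pm}}m\le4B\sqrt{p/m}.\tag{10}
$$

By Jensen's inequality, $\|r\|^p\le\int_X|r(t)|^p\,d\rho_X(t)$ and $|r|_m^p\le\frac1m\sum_l|r(x_l)|^p$. Taking expectations shows that the random variables $\|r\|$ and $|r|_m$ also obey the $L^p$ bounds (9) and (10), respectively. By (8) and $\tau=m^{-1/6}\le1$,

$$
\big(E\|f_{\alpha_z}-f_\rho\|^p\big)^{1/p}
\le\tau\|\varphi\|+\frac{2k(\tau+2k)(M_p+k\|\varphi\|)\sqrt p}{\tau^2\sqrt m}
\le C(M_p)\sqrt p\;m^{-1/6}.
$$

Markov's inequality now gives, with confidence $1-\delta$,

$$
\|f_{\alpha_z}-f_\rho\|\le\delta^{-1/p}\sqrt p\;C(M_p)\,m^{-1/6}.\tag{11}
$$

For (ii), take $p=2$. For (i), take $p=2\lceil\log\frac2\delta\rceil$. Then $M_p\le M$, $\delta^{-1/p}\le\sqrt e$ and $p\le2(1+\log\frac2\delta)$, and the claim follows from $\sqrt{2e}<3$. □

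**Remark 2.2.** Suppose the outputs are sub-Gaussian, that is, $M_p\le M\sqrt p$ for all even $p$. Then $C(M_p)\le\sqrt p\,C(M)$, and (11) with $p=2\lceil\log\frac2\delta\rceil$ gives (3) with the constant $4C(M)$.

Some tail condition is necessary for (3) to hold uniformly in $\delta$. Let $X$ be one point, let $K=1$, and let $y$ be symmetric with $P(|y|>t)=t^{-3}$ for $t\ge1$. Then $|\rho|_2<\infty$, $f_\rho=0$ and $f_{\alpha_z}=\sum_jy_j/(m(1+\lambda))$. By symmetry,

$$
P\Big(\Big|\sum_jy_j\Big|>t\Big)\ge\frac12P(|y_1|>t)=\frac12t^{-3}\qquad(t\ge1).
$$

So for every $m$ the error fails to have the exponential tail that a uniform bound (3) would imply.

## 3 Applications to classification

We now recover the classification rate of [1, Theorem 3.1]. Suppose that $y\in\{-1,1\}$. The misclassification error of a classifier $c:X\to\{-1,1\}$ is $\mathcal R(c)=P(c(x)\ne y)$. It is minimized by the Bayes rule $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$.

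**Theorem 3.1.** Let $K$ be a general symmetric kernel, let (2) hold and let $\lambda=m^{-1/3}$. For $0<\delta<1$, with confidence $1-\delta$,

$$
\mathcal R(\operatorname{sgn}f_{\alpha_z})-\mathcal R(f_c)\le3\,C(1)\,m^{-1/6}\sqrt{1+\log\frac2\delta}.
$$

**Proof of Theorem 3.1.** We use the standard argument for plug-in rules [10, Chapter 2]. Every classifier satisfies $P(c(x)\ne y\mid x)=\frac12(1-c(x)f_\rho(x))$. Moreover, $|f_\rho|\le|f-f_\rho|$ wherever $\operatorname{sgn}f\ne f_c$. Hence

$$
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X\le\|f-f_\rho\|.
$$

Apply Theorem 1.1(i) with $M=1$. □

## 4 Conclusion

The rate (3) follows from the identity (7) and a moment bound for a sum of independent scalars. The simplification has three sources.

First, the normal equation of (1) is quadratic in the kernel matrix, while the shifted equation is linear in it. No product of empirical operators has to be estimated, and no auxiliary reproducing kernel Hilbert space appears.

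Second, the comparison function $h$ does not depend on the sample. The approximation error is the one-line bound (6), so neither a $K$-functional nor a stability lemma is needed.

Third, the error depends on the sample only through the bound (8) in terms of $r$, which is estimated one point at a time. The logarithmic confidence factor thus requires no uniform deviation bound, no vector-valued concentration inequality and no truncation of the possibly unbounded function $\varphi$.
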